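# Learning Linear Dynamics from Bilinear Observations: Sharp Excitation and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the first $L$ Markov parameters of a stable linear system with $p$ inputs from one trajectory of bilinear observations. There are $p^2L$ unknowns, while earlier guarantees require a trajectory of length at least $p^2L^2$. Sattar, Jedra and Dean asked whether the extra factor $L$ can be removed. We show that it can. Under a fourth moment condition on the inputs, $O(p^2L+L\log(L/\delta))$ samples give persistence of excitation with probability $1-\delta$, and this number is necessary for Gaussian inputs. At this trajectory length we prove a sharp error bound for least squares under noise of finite variance. We then construct an estimator whose error depends only logarithmically on $1/\delta$ under the same noise assumption, and we prove a minimax lower bound that matches it up to an absolute constant.

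## 1 Introduction

A measurement can change the quantity it measures. A recommendation, for instance, both reveals a user's preferences and shifts them. Sattar, Jedra and Dean [1] model this effect by a linear system whose output is bilinear in the input and the hidden state. They estimate its first $L$ Markov parameters by least squares. For inputs in $\mathbb R^p$ of norm at most $\beta$ and noise of finite variance, their sample complexity theorem requires a trajectory of length $T\gtrsim\beta^4L^2(p^2L+\log(L/\delta))$, and its error scales as $1/\sqrt{\delta T}$. One factor $L$ comes from splitting the dependent covariates into $L+1$ groups of independent ones, and its removal is posed in [1] as an open problem. Since $L$ has to cover the memory of the system, the loss is largest for slow dynamics.

Choi et al. [2] reduce the length to $L(p^2L\log(p^2L)+\log(L/\delta))$ for Rademacher inputs. They also obtain logarithmic dependence on $1/\delta$ by assuming sub-Gaussian noise. The tutorial [3] develops the blocking and covering approach for several bilinear models with sub-Gaussian noise, and notes that the optimal dependence on the dimensions is not well understood. Related work treats bilinear state transitions [4] and adaptive inputs for regret minimization [5].

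For linear observations, blocking can be avoided through the circulant structure of the design matrix [6]. The bilinear design has no such structure. Heavy-tailed noise with linear observations has been handled by combining several least-squares estimates [7]. For matrices with independent rows, four moments suffice to control the smallest singular value [8, 9]. We prove a sharp result of this kind for the dependent bilinear design.

**Contributions:**

- **Persistence of excitation.** We show that $T\asymp p^2L+L\log(L/\delta)$ samples are sufficient (Theorem 3.1) and necessary (Theorem 3.4). This settles the problem raised in [1]. When $p^2\ge\log(L/\delta)$, the threshold is proportional to the number of unknowns.
- **Least squares.** At this length we bound the error for every $L$, with no bias term and without the factor $\beta^2L$ that multiplies the process noise in [1] (Theorem 3.2). The bound cannot be improved for least squares (Theorem 3.5).
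- **Minimax rate under heavy tails.** A trimmed estimator has logarithmic dependence on $1/\delta$ when the noise has only two moments (Theorem 3.3). No estimator has a better worst-case rate, even under Gaussian noise (Theorem 3.6).

The table compares these results with [1] and [2]. It assumes inputs of constant kurtosis, $\beta^2\asymp p$, and $L$ at least the decay time of the system, and it omits terms exponentially small in $L$. The noise levels are defined in Section 3 and satisfy $\sigma_w^2\le p\Lambda^2$.

| Result | Noise | Trajectory length | $T\times$ squared error |
|---|---|---|---|
| [1] | finite variance | $p^4L^3+p^2L^2\log\frac L\delta$ | $(\sigma_z^2+pL\sigma_w^2)\,p^2L/\delta$ |
| [2] | sub-Gaussian | $p^2L^2\log(p^2L)+L\log\frac L\delta$ | $(\sigma_z^2+p\Lambda^2)(p^2L\log(p^2LT)+\log\frac L\delta)$ |
| Theorem 3.2 | finite variance | $p^2L+L\log\frac L\delta$ | $(\sigma_z^2+\sigma_w^2)\,p^2L/\delta$ |
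| Theorem 3.3 | finite variance | $p^2L+L\log\frac L\delta$ | $(\sigma_z^2+\sigma_w^2)(p^2L+\log\frac1\delta)+\Lambda^2\log\frac1\delta$ |

Section 2 defines the estimators and Section 3 states the results. Section 4 transfers them to the state-space matrices. The proofs are in Section 5, with supporting lemmas in Appendix A.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product, and $\otimes$ for the Kronecker product. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only, and $c,c_0,c_1,\dots$ are positive absolute constants. We put $[K]=\{1,\dots,K\}$.

## 2 Problem Formulation

We observe $(u_t,y_t)_{t=0}^T$ from
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=u_t^\top Cx_t+z_t,\qquad x_0=0,$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$ and $y_t\in\mathbb R$. For a given $1\le L<T$, the target is
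$$G=\begin{bmatrix}CB&CAB&\cdots&CA^{L-1}B\end{bmatrix}.$$
Put $d=p^2L$ and $N=T-L$. Let $\bar u_{t-1}\in\mathbb R^{pL}$ stack $u_{t-1},\dots,u_{t-L}$, and let $\tilde u_t=\bar u_{t-1}\otimes u_t\in\mathbb R^d$. For $t\ge L$, unrolling the dynamics gives
$$y_t=\langle\operatorname{vec}G,\tilde u_t\rangle+\zeta_t,\qquad \zeta_t=z_t+u_t^\top(f_t+e_t),\tag{2.1}$$
where $f_t=\sum_{k=0}^{L-1}CA^kw_{t-1-k}$ and $e_t=CA^Lx_{t-L}$.

### 2.1 Least Squares Estimation

The estimator of [1], written with a pseudoinverse, is
$$\operatorname{vec}\hat G=\tilde V^\dagger\sum_{t=L+1}^Ty_t\tilde u_t,\qquad\tilde V=\sum_{t=L+1}^T\tilde u_t\tilde u_t^\top .$$

### 2.2 Trimmed Estimation

Given $\delta$, put $K=4\lceil7\log(3/\delta)\rceil$ and $\ell=\lfloor T/K\rfloor$. Segment $b\in[K]$ consists of the times $(b-1)\ell,\dots,b\ell-1$. Let $I_b$ be this segment without its first $L$ times, and define
$$g_b(\theta)=\sum_{t\in I_b}\big(y_t-\langle\theta,\tilde u_t\rangle\big)\tilde u_t .$$
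The trimmed estimator solves
$$(\operatorname{vec}\check G,\check J)\in\operatorname*{arg\,min}_{\theta\in\mathbb R^d,\ J\subset[K],\ |J|=3K/4}\big\|[g_b(\theta)]_{b\in J}\big\|,\tag{2.2}$$
where $[g_b(\theta)]_{b\in J}$ is the matrix with these columns. For each $J$ this is a convex problem, and there are at most $2^K=\delta^{-O(1)}$ sets $J$. The estimator uses no knowledge of the system or the noise. Its design follows median-of-means estimation [10] and spectral trimming [11].

## 3 Main Results on Learning Markov Parameters

**Assumption 1 (Stability).** The spectral radius of $A$ is less than one.

**Assumption 2 (Noise properties).** The sequences $(w_t)$, $(z_t)$ and $(u_t)$ are mutually independent, and each is i.i.d. and centered. The second moments $\Sigma_w=\mathbb Ew_tw_t^\top$ and $\sigma_z^2=\mathbb Ez_t^2$ are finite.

**Assumption 3 (Input properties).** We have $\mathbb Eu_tu_t^\top=I_p$ and $\kappa:=\sup_{\|a\|=1}\mathbb E\langle a,u_t\rangle^4<\infty$.

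Assumption 3 covers both input conditions of [1]. If $\|u_t\|\le\beta$, then $\kappa\le\beta^2$. If all unit marginals of $\tilde u_t$ have fourth moment at most $m_4$, then the marginal $\langle a,u_{t-1}\rangle\langle a,u_t\rangle$ shows that $\kappa^2\le m_4$. We always have $\kappa\ge1$, and $\kappa\le3$ for Gaussian or Rademacher inputs.

We measure the process noise and the truncated tail by
$$\sigma_w^2=\sum_{k=0}^{L-1}\|CA^k\Sigma_w^{1/2}\|_F^2,\qquad\Lambda=\sum_{k=0}^{L-1}\|CA^k\Sigma_w^{1/2}\|,$$
$$\mathcal E(k)=\sum_{i\ge k}\big(\|CA^iB\|_F^2+\|CA^i\Sigma_w^{1/2}\|_F^2\big).$$
Fix any $\sigma_e\ge0$ and integer $\tau\ge1$ such that
$$\mathcal E(L+j\tau)\le16^{-j}\sigma_e^2\qquad\text{for all integers }j\ge0.\tag{3.1}$$
Assumption 1 gives $\|A^k\|\le\phi\rho^k$ for some $\phi\geq1$ and $\rho\in(0,1)$. One valid choice is therefore
$$\sigma_e^2=\frac{\phi^2\rho^{2L}}{1-\rho^2}\|C\|_F^2\,\|BB^\top+\Sigma_w\|,\qquad\tau=\Big\lceil\frac{\log4}{\log(1/\rho)}\Big\rceil .\tag{3.2}$$
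Throughout, $\delta\in(0,1/2]$ and
$$\sigma^2=\sigma_z^2+\kappa(\sigma_w^2+\sigma_e^2),\qquad\omega^2=\sigma^2+\Lambda^2+L\sigma_e^2,\qquad T_0=\kappa^2L\Big(p^2+\log\frac L\delta\Big).$$
By Cauchy–Schwarz, $\omega^2\le2L\sigma^2$.

### 3.1 Sample Complexity and Persistence of Excitation

**Theorem 3.1 (Persistence of Excitation).** *Let the inputs be i.i.d., centered, and satisfy Assumption 3. With probability at least $1-\delta$,*
$$\lambda_{\min}(\tilde V)\ge N-c_0\sqrt{NT_0}.$$

The argument in [1] combines a tail bound for about $N/L$ independent samples with a net of size exponential in $d$, and so needs $N\gtrsim Ld$. We instead treat $L$ consecutive covariates as one random positive semidefinite matrix and apply Tropp's Gaussian comparison theorem [12]. The main step is a sharp bound on the resulting Gaussian matrix. Its largest part comes from a martingale and has the same size as for independent rows. The part that carries the dependence acts on a space of dimension only $pL$, and we control it in the Fourier basis.

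**Theorem 3.2 (Least Squares).** *Under Assumptions 1–3, if $N\ge c_1T_0$, then with probability at least $1-\delta$,*
$$\|\hat G-G\|_F\le\sqrt{\frac{32\,\sigma^2p^2L}{\delta N}}.$$
*Here one may take $\sigma_e^2=\mathcal E(L)$.*

In [1, Theorem 3.4] the process noise contributes at least $\beta^2L\sigma_w^2$ to the variance factor, with $\beta^2\ge p$. Here it contributes $\kappa\sigma_w^2$. That theorem also needs $L$ to grow with $T$. We need no such condition, because the truncation error acts as centered noise, an observation also used in [2, 4].

**Theorem 3.3 (Trimmed Estimator).** *Under Assumptions 1–3, if $T\ge c_1\big(T_0+\tau\log(1/\delta)\big)$, then with probability at least $1-\delta$,*
$$\|\check G-G\|_F\lesssim\sqrt{\frac{\sigma^2p^2L+\omega^2\log(1/\delta)}{T}}.$$

When $L\gtrsim\tau$, the length condition reduces to $T\gtrsim T_0$. For Rademacher inputs and the choice (3.2), this error bound is at most a constant times that of [2]. It removes their factor $\log(p^2LN)$ and their sub-Gaussian assumption.

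### 3.2 Lower Bounds

Each of the terms $p^2L$, $L\log L$ and $L\log(1/\delta)$ in $T_0$ is needed for excitation.

**Theorem 3.4 (Excitation Threshold).** *Let $u_t\sim\mathcal N(0,I_p)$ be i.i.d. If $N\le c_2L(p^2+\log(L/\delta))$, then $\mathbb P(\lambda_{\min}(\tilde V)<N/4)>\delta$.*

Next, the factor $1/\delta$ in Theorem 3.2 is a property of least squares itself.

**Theorem 3.5 (Lower Bound for Least Squares).** *Let the inputs be i.i.d. uniform on $\{\pm1\}^p$, and let $N\ge d$, $\delta<1/16$ and $\sigma_z>0$. There is a system satisfying Assumptions 1–2, with $\sigma=\sigma_z$, for which*
$$\mathbb P\Big(\|\hat G-G\|_F\ge\frac18\sqrt{\frac{\sigma^2p^2L}{\delta N}}\Big)>\delta .$$

Finally, fix $s_z,s_w\ge0$ and $\Lambda_0\in[s_w,\sqrt L\,s_w]$. Let $\mathcal C$ be the class of systems with Gaussian noise, $n=2pL$, $A^L=0$, $\sigma_z\le s_z$, $\sigma_w\le s_w$ and $\Lambda\le\Lambda_0$.

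**Theorem 3.6 (Minimax Lower Bound).** *Let $u_t\sim\mathcal N(0,I_p)$ be i.i.d. and $\delta<1/16$. For every estimator $G'$ there is a system in $\mathcal C$ such that, with probability greater than $\delta$,*
$$\|G'-G\|_F\gtrsim\sqrt{\frac{(s_z^2+s_w^2)\,p^2L+(s_z^2+\Lambda_0^2)\log(1/\delta)}{T}}.$$

In this setting $\kappa=3$, and we may take $\sigma_e=0$ and $\tau=1$. Hence Theorems 3.3 and 3.6 agree up to an absolute constant once $T\gtrsim T_0$.

## 4 Learning State-Space Parameters

Suppose that $(A,B)$ is controllable, $(A,C)$ is observable, and $L\ge2n$ is even. Let $H$ be the Hankel matrix with $L/2\times(L/2+1)$ blocks formed from $G$. Let $\varsigma$ be the $n$-th singular value of $H$ without its last block column. Write $(\bar A,\bar B,\bar C)$ and $(\check A,\check B,\check C)$ for the outputs of the Ho–Kalman algorithm on $G$ and $\check G$.

We use the perturbation bound of [6] in the Frobenius form of [1, Theorem 4.1]. It implies that if $\|\check G-G\|_F\le\varepsilon\le\varsigma/(2\sqrt{2L})$, then for some unitary $U$,
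$$\|\bar B-U^*\check B\|_F+\|\bar C-\check CU\|_F\lesssim\sqrt{\frac L\varsigma}\,\varepsilon,\qquad\|\bar A-U^*\check AU\|_F\lesssim\frac{\sqrt L\,\|H\|}{\varsigma^2}\,\varepsilon .$$
By Theorem 3.3, these bounds hold with probability at least $1-\delta$ as soon as
$$T\gtrsim T_0+\tau\log(1/\delta)+\frac{\sigma^2p^2L+\omega^2\log(1/\delta)}{\varepsilon^2}.$$

## 5 Proofs of Main Results

### 5.1 Persistence of Excitation

We use three known results.

**Fact A** (Tropp [12, Theorem 2.3]). Let $Y$ be a sum of $m$ independent copies of a random $d\times d$ positive semidefinite matrix $W$ with $\mathbb E\|W\|^2<\infty$. Let $Z$ be a centered symmetric Gaussian matrix with $\mathbb E\langle M,Z\rangle^2=\mathbb E\langle M,W\rangle^2$ for all symmetric $M$. Put $v_*=\sup_{\|v\|=1}\mathbb E(v^\top Wv)^2$. Then for $r\ge0$,
$$\mathbb P\Big(\lambda_{\min}(Y)\le\mathbb E\lambda_{\min}\big(m\,\mathbb EW+\sqrt m\,Z\big)-r\Big)\le2d\,e^{-r^2/(2mv_*)}.$$

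**Fact B** (Bandeira and van Handel [13, Theorem 3.1]). If a $q\times q$ matrix $X$ has independent entries $X_{ij}\sim\mathcal N(0,b_{ij}^2)$, then
$$\mathbb E\|X\|\lesssim\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_ib_{ij}^2\Big)^{1/2}+\max_{i,j}|b_{ij}|\sqrt{\log q}.$$

**Fact C** (Sudakov–Fernique). If two centered separable Gaussian processes satisfy $\mathbb E(X_v-X_{v'})^2\le\mathbb E(Y_v-Y_{v'})^2$ for all $v,v'$, then $\mathbb E\sup_vX_v\le\mathbb E\sup_vY_v$.

The following moment bound is proved in Appendix A.1.

**Lemma 5.1 (Moments of the Covariates).** *We have $\mathbb E\tilde u_t\tilde u_t^\top=I_d$ and $\mathbb E\langle v,\tilde u_t\rangle^4\le3\kappa^2\|v\|^4$ for all $v\in\mathbb R^d$.*

For a square-integrable random symmetric matrix $H$, let $Z_H$ be the centered symmetric Gaussian matrix with $\mathbb E\langle M,Z_H\rangle^2=\mathbb E\langle M,H\rangle^2$ for all symmetric $M$. Put $\gamma(H)=\mathbb E\lambda_{\max}(Z_H)$.

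**Lemma 5.2 (Gaussian Model of One Block).** *The matrix $W=\sum_{t=L+1}^{2L}\tilde u_t\tilde u_t^\top$ satisfies $\gamma(W)\lesssim\kappa L\sqrt{p^2+\log L}$.*

**Proof.** Sums over $t$ run from $L+1$ to $2L$. Applying Fact C to $v\mapsto v^\top Z_Hv$ on the unit sphere gives two rules.

(a) We have $\gamma(H_1+\dots+H_4)\le2\sum_i\gamma(H_i)$. Indeed, $\mathbb E\langle M,\sum_iH_i\rangle^2\le4\sum_i\mathbb E\langle M,H_i\rangle^2$, so we may compare with twice the sum of independent $Z_{H_i}$.

(b) If $H$ is $q\times q$ and $\mathbb E(v^\top Hv-v'^\top Hv')^2\le a^2\|v-v'\|^2$ for all unit $v,v'$, then $\gamma(H)\le a\sqrt q$. Here we compare with $a\langle g,v\rangle$ for $g\sim\mathcal N(0,I_q)$.

The definition also gives $\gamma(LI_d)=0$ and $\gamma(H\otimes I_p)=\gamma(H)$. Now write
$$W=LI_d+W_1+W_2\otimes I_p+W_3\otimes I_p,\qquad W_1=\sum_t\bar u_{t-1}\bar u_{t-1}^\top\otimes(u_tu_t^\top-I_p).$$
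Here $W_2$ and $W_3$ consist of the diagonal and the off-diagonal $p\times p$ blocks of $\sum_t(\bar u_{t-1}\bar u_{t-1}^\top-I_{pL})$, respectively. By (a), it suffices to bound each $\gamma(W_i)$.

**• Step 1) The martingale part.** For unit $v,v'\in\mathbb R^d$, put $Y_t=\langle v-v',\tilde u_t\rangle\langle v+v',\tilde u_t\rangle$. Then
$$v^\top W_1v-v'^\top W_1v'=\sum_t\big(Y_t-\mathbb E[Y_t\mid u_s,\ s<t]\big).$$
The summands are orthogonal. By Cauchy–Schwarz and Lemma 5.1, $\mathbb EY_t^2\le12\kappa^2\|v-v'\|^2$. Rule (b) gives $\gamma(W_1)\le\sqrt{12\kappa^2Ld}=\sqrt{12}\,\kappa pL$.

**• Step 2) The diagonal blocks.** Split unit vectors $v,v'\in\mathbb R^{pL}$ into blocks $v_k,v_k'\in\mathbb R^p$. Then $v^\top W_2v-v'^\top W_2v'$ is the centered version of
$$\sum_{k=1}^L\sum_t\langle v_k-v_k',u_{t-k}\rangle\langle v_k+v_k',u_{t-k}\rangle .$$
For each $k$ the inner sum has $L$ independent terms. The $L^2$ norm of the centered expression is therefore at most
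$$\sqrt{\kappa L}\sum_k\|v_k-v_k'\|\,\|v_k+v_k'\|\le2\sqrt{\kappa L}\,\|v-v'\|.$$
Rule (b) gives $\gamma(W_2)\le2L\sqrt{\kappa p}$.

**• Step 3) The off-diagonal blocks.** Consider matrices $\Gamma$ with $p\times p$ blocks indexed by $\{0,\dots,2L-1\}^2$. Define a linear map by
$$\mathcal T(\Gamma)_{ij}=\sum_t\Gamma_{t-i,\,t-j},\qquad i,j\in[L].$$
Then $W_3=\mathcal T(Q)$, where $Q_{ss'}=u_su_{s'}^\top$ for $s\ne s'$ and $Q_{ss}=0$. Products belonging to different unordered pairs $\{s,s'\}$ are orthogonal. Thus, for symmetric $M$,
$$\mathbb E\langle M,Q\rangle^2=4\sum_{s<s'}\|M_{ss'}\|_F^2\le2\|M\|_F^2 .$$
The adjoint $\mathcal T^*$ preserves symmetry. If $\Gamma$ has i.i.d. $\mathcal N(0,1)$ entries, it follows that
$$\mathbb E\langle M,W_3\rangle^2\le2\|\mathcal T^*M\|_F^2=2\,\mathbb E\langle M,\mathcal T(\Gamma)\rangle^2 .$$
Fact C gives $\gamma(W_3)\le\sqrt2\,\mathbb E\|\mathcal T(\Gamma)\|$.

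**• Step 4) Passing to the Fourier basis.** Add to $\Gamma$ an independent imaginary part with the same law. By Jensen's inequality, this does not decrease $\mathbb E\|\mathcal T(\Gamma)\|$. The law of $\Gamma$ is now invariant under unitary conjugation.

Read the block indices modulo $2L$, and let $P$ be the cyclic block shift with $(P\Gamma P^{-1})_{ab}=\Gamma_{a+1,b+1}$. Then $\mathcal T(\Gamma)$ is the submatrix of $\sum_tP^t\Gamma P^{-t}$ with block indices $-1,\dots,-L$. The discrete Fourier transform diagonalizes $P$. Hence the norm of $\sum_tP^t\Gamma P^{-t}$ has the same law as the norm of the matrix with blocks
$$\alpha_{j-k}\Gamma_{jk},\qquad\text{where }\alpha_r=\sum_te^{\mathrm i\pi rt/L}.$$
The entries of $\Gamma$ are independent and rotation invariant, so we may replace $\alpha_{j-k}$ by its modulus. We have $|\alpha_r|\le L$, and Parseval's identity gives $\sum_{r=0}^{2L-1}|\alpha_r|^2=2L^2$. Applying Fact B to the real and imaginary parts yields
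$$\gamma(W_3)\lesssim L\sqrt p+L\sqrt{\log(2pL)}.$$
Adding the three bounds proves the lemma. ∎

**Proposition 5.3 (Independent Blocks).** *Let $Y$ be a sum of $m$ independent copies of $W$, and let $\delta'\in(0,1/2]$. With probability at least $1-\delta'$,*
$$\lambda_{\min}(Y)\ge mL-c\,\kappa L\sqrt{m\big(p^2+\log(L/\delta')\big)}.$$

**Proof.** Lemma 5.1 gives $\mathbb EW=LI_d$, $\mathbb E\|W\|^2<\infty$ and, by Minkowski's inequality, $v_*\le3\kappa^2L^2$. Since $Z_W$ and $-Z_W$ have the same law,
$$\mathbb E\lambda_{\min}(mLI_d+\sqrt m\,Z_W)=mL-\sqrt m\,\gamma(W).$$
Apply Fact A with $r=\kappa L\sqrt{6m\log(2d/\delta')}$. Lemma 5.2 and the bound $\log(2d/\delta')\lesssim p^2+\log(L/\delta')$ finish the proof. ∎

#### Proof of Theorem 3.1

Since $T_0\ge L$, the claim is trivial for $N<2L$ if $c_0\ge2$. Otherwise put $m=\lfloor N/(2L)\rfloor$, and consider the blocks of times $\{jL+1,\dots,(j+1)L\}$ for $j\in[2m]$. Blocks of the same parity involve disjoint sets of inputs, so each parity contributes a sum of $m$ independent copies of $W$. Apply Proposition 5.3 to both with $\delta'=\delta/2$, and discard the remaining positive semidefinite terms of $\tilde V$. This gives $\lambda_{\min}(\tilde V)\ge N-2L-O(\sqrt{NT_0})$. Finally, $2L\le\sqrt{2NT_0}$. ∎

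### 5.2 Learning Markov Parameters

We need two supporting results, proved in Appendices A.2 and A.3. The first allows a nonzero initial state, so that it applies to each segment.

**Lemma 5.4 (Second Moments of the Noise Term).** *Start the system from any deterministic $x_0$. Let $I$ be a finite set of times $t\ge L$ with $\sum_{t\in I}\mathbb E\|e_t\|^2\le|I|\eta^2$. Put $s^2=\sigma_z^2+\kappa(\sigma_w^2+\eta^2)$ and $\xi=\sum_{t\in I}\zeta_t\tilde u_t$. Then*
$$\mathbb E\|\xi\|^2\le4|I|s^2d,\qquad\|\mathbb E\xi\xi^\top\|\le3|I|\big(s^2+\Lambda^2+L\eta^2\big).$$

The second finds a large subset with a small second moment matrix. Results of this type are known for independent samples [11, 14]. We prove a version for adapted sequences by the barrier method of [15], which is also used in [14].

**Lemma 5.5 (Selecting Segments).** *Let $\xi_1,\dots,\xi_K\in\mathbb R^d$ be adapted to a filtration $(\mathcal H_b)$. Suppose that, almost surely,*
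$$\mathbb E[\|\xi_b\|^2\mid\mathcal H_{b-1}]\le R^2,\qquad\mathbb E[\xi_b\xi_b^\top\mid\mathcal H_{b-1}]\preceq\nu^2I_d .$$
*With probability at least $1-e^{-K/25}$, some $J\subset[K]$ with $|J|\ge7K/8$ satisfies*
$$\Big\|\sum_{b\in J}\xi_b\xi_b^\top\Big\|\le200R^2+100K\nu^2 .$$

#### Proof of Theorem 3.2

Since $x_0=0$, we have $\mathbb E\|e_t\|^2\le\mathcal E(L)\le\sigma_e^2$. Let $\xi=\sum_{t=L+1}^T\zeta_t\tilde u_t$. By Lemma 5.4 and Markov's inequality, $\|\xi\|^2\le8N\sigma^2d/\delta$ with probability at least $1-\delta/2$. By Theorem 3.1, for $c_1$ large enough, $\lambda_{\min}(\tilde V)\ge N/2$ with probability at least $1-\delta/2$. On both events, (2.1) gives
$$\|\hat G-G\|_F=\|\tilde V^{-1}\xi\|\le\sqrt{32\sigma^2d/(\delta N)}.\qquad∎$$

#### Proof of Theorem 3.3

We have $K\asymp\log(1/\delta)$ and $e^{-K/25}\le\delta/3$. For $c_1$ large enough, $\ell\ge\max(2L,\tau)$ and $T/2\le K\ell\le T$. Put
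$$S_b=\sum_{t\in I_b}\tilde u_t\tilde u_t^\top,\qquad\xi_b=\sum_{t\in I_b}\zeta_t\tilde u_t,$$
so that $g_b(\theta)=\xi_b-S_b(\theta-\operatorname{vec}G)$. Let $\mathcal H_b$ be generated by the inputs and noises in the first $b$ segments.

**• Step 1) Every half of the segments is exciting.** Each segment contains $\lfloor\ell/(2L)\rfloor$ disjoint windows of $2L$ consecutive inputs. The last $L$ times of a window lie in $I_b$ and contribute an independent copy of $W$. Thus, if $|J|=K/2$, the matrix $\sum_{b\in J}S_b$ dominates a sum of $m\ge T/(16L)$ independent copies of $W$.

Apply Proposition 5.3 with $\delta'=2^{-K}\delta/3$, noting that $\log(1/\delta')\lesssim\log(1/\delta)$. For $c_1$ large enough, a union bound shows that with probability at least $1-\delta/3$,
$$\lambda_{\min}\Big(\sum_{b\in J}S_b\Big)\ge\frac T{32}\qquad\text{for all }J\subset[K]\text{ with }|J|=K/2.\tag{5.1}$$

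**• Step 2) Few segments start from a large state.** Define a seminorm and i.i.d. vectors by
$$|x|_*^2=\frac1{\ell-L}\sum_{k=L}^{\ell-1}\|CA^kx\|^2,\qquad\chi_a=x_{a\ell}-A^\ell x_{(a-1)\ell}.$$
The vector $\chi_a$ depends only on the inputs and noises in segment $a$, and $x_{(b-1)\ell}=\sum_{a<b}A^{(b-1-a)\ell}\chi_a$. By (3.1),
$$\mathbb E|A^{j\ell}\chi_a|_*^2\le\mathcal E(L+j\ell)\le16^{-j}\sigma_e^2 .$$
Hence $Y_a=\sum_{j\ge0}8^j|A^{j\ell}\chi_a|_*^2$ has mean at most $2\sigma_e^2$.

For $j\ge0$, say that segment $a$ *spoils* segment $a+1+j$ if $Y_a>400\cdot2^j\sigma_e^2$. Let $n_a$ be the number of such $j$. The $n_a$ are independent, and Markov's inequality gives $\mathbb P(n_a\ge i)\le2^{-i}/100$ for $i\ge1$. Therefore
$$\mathbb E(3/2)^{n_a}=1+\frac13\sum_{i\ge1}(3/2)^i\,\mathbb P(n_a\ge i)\le1.01 .$$
It follows that more than $K/8$ segments are spoiled with probability at most $1.01^K(2/3)^{K/8}\le e^{-K/25}$.

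The event that segment $b$ is unspoiled belongs to $\mathcal H_{b-1}$. On this event,
$$|x_{(b-1)\ell}|_*\le\sum_{j\ge0}20\cdot2^{-j}\sigma_e=40\sigma_e .$$

**• Step 3) The true parameter has a small objective.** For $t=(b-1)\ell+k\in I_b$,
$$\mathbb E[\|e_t\|^2\mid\mathcal H_{b-1}]\le\|CA^kx_{(b-1)\ell}\|^2+\mathcal E(L).$$
Conditionally on $\mathcal H_{b-1}$, Lemma 5.4 therefore applies to an unspoiled segment with $\eta^2=1601\sigma_e^2$. So the vectors $\xi_b\mathbf 1\{b\text{ is unspoiled}\}$ satisfy the hypotheses of Lemma 5.5 with $R^2\lesssim\ell\sigma^2d$ and $\nu^2\lesssim\ell\omega^2$.

Remove the spoiled segments from the set given by that lemma. With probability at least $1-2\delta/3$, we obtain a set $J^*$ of size $3K/4$ with
$$\big\|[\xi_b]_{b\in J^*}\big\|^2\le\lambda,\qquad\text{where }\lambda\asymp\ell(\sigma^2d+K\omega^2).\tag{5.2}$$

**• Step 4) Comparing the two sets.** Suppose that (5.1) and (5.2) hold. By (2.2), we also have $\|[g_b(\operatorname{vec}\check G)]_{b\in\check J}\|^2\le\lambda$. Choose $J\subset J^*\cap\check J$ of size $K/2$, and put $\Delta=\operatorname{vec}(\check G-G)$. Then
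$$\frac T{32}\|\Delta\|\le\Big\|\sum_{b\in J}S_b\Delta\Big\|=\Big\|\sum_{b\in J}\big(\xi_b-g_b(\operatorname{vec}\check G)\big)\Big\|\le2\sqrt{K\lambda/2}.$$
Since $K\ell\le T$, this gives $\|\Delta\|^2\lesssim(\sigma^2d+K\omega^2)/T$. ∎

### 5.3 Lower Bounds

#### Proof of Theorem 3.4

If $N<d$, then $\tilde V$ is singular. So assume $N\ge d$, which gives $T\le2N$. For $c_2\le1/2$ the hypothesis implies $N\le2c_2L\log(L/\delta)$. Hence $N\le4c_2L\log(1/\delta)$ or $N\le4c_2L\log L$.

Let $a=(a_1,\dots,a_T)$ collect the first coordinates of $u_1,\dots,u_T$, and put
$$M(\vartheta)=\max_{r\le T}\Big|\sum_{s=1}^ra_se^{\mathrm i\vartheta s}\Big|.$$
Test $\tilde V$ on the complex unit vector with weight $L^{-1/2}e^{-\mathrm i\vartheta k}$ on the coordinate $a_{t-k}a_t$ of $\tilde u_t$, for $k\in[L]$. This gives
$$\lambda_{\min}(\tilde V)\le\frac1L\sum_{t=L+1}^Ta_t^2\Big|\sum_{s=t-L}^{t-1}a_se^{\mathrm i\vartheta s}\Big|^2\le\frac{4\|a\|^2M(\vartheta)^2}L .$$
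The event $\Omega=\{\|a\|^2\le16N\}$ has probability at least $7/8$. On $\Omega$, we have $\lambda_{\min}(\tilde V)<N/4$ whenever $M(\vartheta)\le\sqrt L/20$ for some $\vartheta$.

We use the classical bound
$$\mathbb P\Big(\sup_{s\le S}|\mathsf B_s|\le h\Big)\ge e^{-\pi^2S/(8h^2)}\tag{5.3}$$
for standard Brownian motion. It follows by stopping the martingale $e^{\pi^2s/(8h^2)}\cos(\pi\mathsf B_s/(2h))$ when $|\mathsf B_s|$ reaches $h$.

**• Case 1) $N\le4c_2L\log(1/\delta)$.** By (5.3), for small $c_2$,
$$\mathbb P\big(M(0)\le\sqrt L/20\big)\ge e^{-1000N/L}\ge\sqrt\delta .$$
Given the direction $a/\|a\|$, both this event and $\Omega$ are upper bounds on $\|a\|$, so they are nested. Also, $\Omega$ is independent of the direction. Their intersection therefore has probability at least $\frac78\sqrt\delta>\delta$.

**• Case 2) $N\le4c_2L\log L$.** Since $N\ge L$, taking $c_2$ small forces $L$ to be as large as we wish. Let $q=\lfloor L^{1/4}\rfloor$ and $\vartheta_j=2\pi j/q$ for $1\le j<q/2$. By orthogonality of the Fourier basis, the real and imaginary parts of the sums
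$$\sum_{s=(r-1)q+1}^{rq}a_se^{\mathrm i\vartheta_js}$$
are independent $\mathcal N(0,q/2)$ variables, jointly over $r$ and $j$.

Define $M_j$ like $M(\vartheta_j)$, with the maximum restricted to multiples of $q$. The $M_j$ are independent. Applying (5.3) to the real and imaginary parts gives, for small $c_2$,
$$\mathbb P\big(M_j\le\sqrt L/40\big)\ge e^{-c_3N/L}\ge L^{-1/8}.$$
Thus some $j$ has $M_j\le\sqrt L/40$ with probability at least $1-\exp(-(q/2-1)L^{-1/8})\ge7/8$. Moreover, $M(\vartheta_j)\le M_j+q\max_s|a_s|$, and
$$\mathbb P\Big(q\max_s|a_s|>\sqrt L/40\Big)\le2Te^{-\sqrt L/3200}\le1/8 .$$
Intersecting with $\Omega$ leaves probability at least $5/8>\delta$. ∎

#### Proof of Theorem 3.5

We use a three-point noise law, as in Catoni's lower bound for the sample mean [16]. Take $A,B,C$ and $w_t$ to be zero. Let $z_t$ equal each of $\pm\sigma_z\sqrt{N/(4\delta)}$ with probability $2\delta/N$, and zero otherwise.

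With probability at least $4\delta(1-4\delta)\ge3\delta$, exactly one of $z_{L+1},\dots,z_T$ is nonzero, say $z_t$. In that case $\operatorname{vec}(\hat G-G)=z_t\tilde V^\dagger\tilde u_t$. This event and the index $t$ are independent of the inputs.

We have $\|\tilde u_t\|^2=d$. For $s\ne t$, averaging first over the later of $u_s,u_t$ gives
$$\mathbb E\langle\tilde u_s,\tilde u_t\rangle^2=p\,\mathbb E\langle\bar u_{s-1},\bar u_{t-1}\rangle^2=d .$$
Hence $\mathbb E\,\tilde u_t^\top\tilde V\tilde u_t\le d^2+Nd\le2Nd$, and $\tilde u_t^\top\tilde V\tilde u_t\le4Nd$ with probability at least $1/2$. Since $\tilde u_t$ lies in the range of $\tilde V$, Cauchy–Schwarz then gives
$$d^2\le(\tilde u_t^\top\tilde V\tilde u_t)(\tilde u_t^\top\tilde V^\dagger\tilde u_t)\le4Nd\cdot\sqrt d\,\|\tilde V^\dagger\tilde u_t\|.$$
So the error is at least $\frac{\sigma_z}8\sqrt{d/(\delta N)}$ with probability at least $3\delta/2$. ∎

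#### Proof of Theorem 3.6

We may assume $s^2:=s_z^2+s_w^2>0$. Let $\epsilon_t\sim\mathcal N(0,I_p)$ and $z_t\sim\mathcal N(0,s_z^2)$ be independent, and set $u_t=\epsilon_t=0$ for $t<0$. For any $p\times p$ matrices $G_k$ and $F_k$, the relation
$$y_t=u_t^\top\sum_{k=0}^{L-1}\big(G_ku_{t-1-k}+F_k\epsilon_{t-1-k}\big)+z_t$$
is realized by a state that stores the last $L$ values of $u$ and $\epsilon$. This system has $n=2pL$, $A^L=0$, $G=[G_0\cdots G_{L-1}]$, $\sigma_w^2=\sum_k\|F_k\|_F^2$ and $\Lambda=\sum_k\|F_k\|$. For fixed $(F_k)$, let $P_G$ be the law of the data.

We use two standard testing bounds [17, Chapter 2]. First, under one of $P_G$ and $P_0$, any estimator has error at least $\|G\|_F/2$ with probability at least $\frac14e^{-\mathrm{KL}(P_G\|P_0)}$. Since $\delta<1/16$, this probability exceeds $\delta$ whenever
$$\mathrm{KL}(P_G\|P_0)\le\tfrac12\log(1/\delta).\tag{5.4}$$
Second, suppose that $m$ parameters are $\varepsilon$-separated and each has $\mathrm{KL}(P_G\|P_0)\le D$. By Fano's inequality, under one of them the error is at least $\varepsilon/2$ with probability at least $1-(D+\log2)/\log m$.

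**• Step 1) White process noise.** Take $F_0=s_wI_p/\sqrt p$ and $F_k=0$ for $k\ge1$. These systems lie in $\mathcal C$. Given the inputs, $y_1,\dots,y_T$ are independent Gaussians with variances $s_z^2+s_w^2\|u_t\|^2/p$. Rotation invariance and Jensen's inequality give
$$\mathrm{KL}(P_G\|P_0)\le\frac{T\|G\|_F^2}2\,\mathbb E\frac{\|u_0\|^2/p}{s_z^2+s_w^2\|u_0\|^2/p}\le\frac{T\|G\|_F^2}{2s^2}.$$
By (5.4), we obtain a lower bound of order $s\sqrt{\log(1/\delta)/T}$.

By a volume comparison, the ball of radius $2\varepsilon$ in $\mathbb R^d$ contains $2^d$ points that are $\varepsilon$-separated. For $d\ge4$, take $\varepsilon^2=s^2d\log2/(8T)$. Fano's inequality gives an error of order $s\sqrt{d/T}$ with probability at least $1/2$. For $d<4$, this order follows from the previous bound.

**• Step 2) Colored process noise.** We may assume $s_w>0$, since otherwise $\Lambda_0=0$. Let $q=\lceil\Lambda_0^2/(2s_w^2)\rceil$. Then $2q-1\le L$ and $\Lambda_0^2/2\le qs_w^2\le\Lambda_0^2$. Put $h_k=q^{-1/2}\mathbf 1\{0\le k<q\}$, and let $\Pi$ be the projection onto the first coordinate. Take
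$$F_k=s_wh_k\Pi,\qquad G_k=\alpha s_w(h*h)_k\Pi,\qquad\alpha^2=\frac{\log(1/\delta)}T,$$
where $*$ denotes convolution. Both $P_G$ and $P_0$ come from systems in $\mathcal C$.

The data under $P_G$ are obtained from the model with $G=0$ by replacing $\epsilon_t$ with $\epsilon_t+\alpha\Pi(h*u)_t$ for $0\le t<T$. Conditioning on the inputs and using the data processing inequality, we get $\mathrm{KL}(P_G\|P_0)\le\alpha^2T/2$. So (5.4) holds.

The sequence $h*h$ has sum $q$ and $2q-1$ nonzero terms, so $\|h*h\|^2\ge q/2$. Hence $\|G\|_F^2\ge\alpha^2\Lambda_0^2/4$, which gives a lower bound of order $\Lambda_0\sqrt{\log(1/\delta)/T}$. The largest of the three bounds proves the theorem. ∎

## 6 Conclusion and Discussion

The bilinear design becomes persistently exciting after order $p^2L+L\log(L/\delta)$ samples. When $L$ covers the decay time of the system, the same length suffices to estimate the Markov parameters at the Gaussian minimax rate, even if the noise has only a finite variance.

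Several questions remain open. Theorem 3.4 concerns the smallest eigenvalue, and does not exclude accurate estimation from a somewhat shorter trajectory. Theorem 3.6 allows the state dimension to be $2pL$, so faster rates may be possible for systems of small order. We do not know the optimal dependence on $\kappa$. The number of convex programs in (2.2) is polynomial in $1/\delta$, and it would be useful to make it polynomial in $\log(1/\delta)$. Finally, our results do not cover the marginally stable case raised in [1].

## A Proofs of Supporting Results

### A.1 Proof of Lemma 5.1

Isotropy follows from independence. Let $a=(a_1,\dots,a_L)\in\mathbb R^{pL}$. In the expansion of $\langle a,\bar u_{t-1}\rangle^4$, every term in which some input appears exactly once has mean zero. Hence
$$\mathbb E\langle a,\bar u_{t-1}\rangle^4\le\kappa\sum_k\|a_k\|^4+3\sum_{k\ne k'}\|a_k\|^2\|a_{k'}\|^2\le3\kappa\|a\|^4 .$$
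Write $v=\operatorname{vec}\Theta$ with $\Theta\in\mathbb R^{p\times pL}$. Minkowski's inequality over the rows of $\Theta$ gives $\mathbb E\|\Theta\bar u_{t-1}\|^4\le3\kappa\|v\|^4$. Conditioning on $\bar u_{t-1}$, we conclude that
$$\mathbb E(u_t^\top\Theta\bar u_{t-1})^4\le\kappa\,\mathbb E\|\Theta\bar u_{t-1}\|^4\le3\kappa^2\|v\|^4.\qquad∎$$

### A.2 Proof of Lemma 5.4

Let $\mathcal G_t$ be generated by both entire noise sequences and by the inputs up to time $t$. The vectors $e_t$ and $r_t=f_t+e_t$ are $\mathcal G_{t-L-1}$-measurable, and so are independent of $(\bar u_{t-1},u_t)$. Also, $f_t$ is centered and independent of $e_t$, so $\mathbb E\|r_t\|^2=\sigma_w^2+\mathbb E\|e_t\|^2$. Write $\xi=\operatorname{vec}(\Xi_1+\Xi_2)$, where
$$\Xi_1=\sum_{t\in I}(\zeta_tu_t-r_t)\bar u_{t-1}^\top,\qquad\Xi_2=\sum_{t\in I}r_t\bar u_{t-1}^\top .$$
Fix $\Theta=[\Theta_1\cdots\Theta_L]$ with $\|\Theta\|_F=1$.

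**• First term.** Since $\mathbb E[\zeta_tu_t\mid\mathcal G_{t-1}]=r_t$, the summands of $\Xi_1$ are martingale differences. Centering does not increase second moments. By independence of $z_t$ and Cauchy–Schwarz in $u_t$,
$$\mathbb E\langle\Theta,\Xi_1\rangle^2\le\sum_t\mathbb E\big[\zeta_t^2(u_t^\top\Theta\bar u_{t-1})^2\big]\le\sum_t\mathbb E\big[(\sigma_z^2+\kappa\|r_t\|^2)\|\Theta\bar u_{t-1}\|^2\big]\le|I|s^2 .$$
Summing over an orthonormal basis gives $\mathbb E\|\Xi_1\|_F^2\le|I|s^2d$.

**• Second term, in norm.** For each $k\in[L]$, the matrices $r_tu_{t-k}^\top$ are martingale differences with respect to $(\mathcal G_{t-k})_t$. Therefore
$$\mathbb E\|\Xi_2\|_F^2=pL\sum_t\mathbb E\|r_t\|^2\le|I|s^2d .$$
Together with the bound on $\Xi_1$, this proves the first claim.

**• Second term, in one direction.** We have
$$\langle\Theta,\Xi_2\rangle=\sum_{k=0}^{L-1}\sum_t(CA^kw_{t-1-k})^\top\Theta\bar u_{t-1}+\sum_{k=1}^L\sum_te_t^\top\Theta_ku_{t-k}.$$
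Each sum over $t$ has orthogonal terms. In the first double sum this follows by conditioning on the inputs, and in the second from the martingale property just used. The $L^2$ norms of the inner sums are at most $\sqrt{|I|}\,\|CA^k\Sigma_w^{1/2}\|$ and $\sqrt{|I|}\,\eta\|\Theta_k\|_F$, respectively. Since $\sum_k\|\Theta_k\|_F\le\sqrt L$, Minkowski's inequality gives
$$\big(\mathbb E\langle\Theta,\Xi_1+\Xi_2\rangle^2\big)^{1/2}\le\sqrt{|I|}\,\big(s+\Lambda+\sqrt L\,\eta\big).$$
Squaring proves the second claim. ∎

### A.3 Proof of Lemma 5.5

We may assume $R,\nu>0$. Put $\lambda_b=200R^2+100b\nu^2$. For $0\preceq M\prec\lambda I$, define
$$\Psi(\lambda,M)=\operatorname{tr}\big[(\lambda I-M)^{-1}-\lambda^{-1}I\big].$$
This function is nonnegative, and it is nonincreasing and convex in $\lambda$.

We examine the vectors in order and accept or reject each one. Let $M_b$ be the sum of $\xi_a\xi_a^\top$ over the accepted $a\le b$, and let $\Psi_b=\Psi(\lambda_b,M_b)$. We maintain
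$$M_b\prec\lambda_bI,\qquad\Psi_b\le100R^2\sum_{a=1}^b\lambda_a^{-2}\le\frac1{200\nu^2}.\tag{A.1}$$
The last inequality follows by comparing the sum with an integral, and (A.1) holds for $b=0$.

At step $b$, put $H=(\lambda_bI-M_{b-1})^{-1}$ and $D=\operatorname{tr}(H^2-\lambda_b^{-2}I)$. Both are $\mathcal H_{b-1}$-measurable. Since $D=-\partial_\lambda\Psi(\lambda_b,M_{b-1})\ge0$, convexity gives
$$\Psi(\lambda_b,M_{b-1})\le\Psi_{b-1}-100\nu^2D.\tag{A.2}$$
The matrices $H-\lambda_b^{-1}I$ and $H^2-\lambda_b^{-2}I$ are positive semidefinite. Hence
$$\mathbb E[\xi_b^\top H\xi_b\mid\mathcal H_{b-1}]\le\frac{R^2}{\lambda_b}+\nu^2\Psi_{b-1}\le\frac1{100},\qquad\mathbb E[\xi_b^\top H^2\xi_b\mid\mathcal H_{b-1}]\le\frac{R^2}{\lambda_b^2}+\nu^2D .$$
Accept $\xi_b$ if
$$\xi_b^\top H\xi_b\le\frac12\qquad\text{and}\qquad\xi_b^\top H^2\xi_b\le50\Big(\frac{R^2}{\lambda_b^2}+\nu^2D\Big).$$
By Markov's inequality, the conditional probability of rejection is at most $1/25$. After a rejection, (A.1) follows from (A.2). After an acceptance, the first condition gives $M_b\prec\lambda_bI$. The Sherman–Morrison formula and (A.2) then give
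$$\Psi_b=\Psi(\lambda_b,M_{b-1})+\frac{\xi_b^\top H^2\xi_b}{1-\xi_b^\top H\xi_b}\le\Psi_{b-1}+\frac{100R^2}{\lambda_b^2}.$$
So (A.1) holds at every step, and $\|M_K\|\le\lambda_K$.

The number $X$ of rejections satisfies $\mathbb Ee^X\le(1+(e-1)/25)^K$. Therefore
$$\mathbb P(X>K/8)\le\exp\Big(\frac{(e-1)K}{25}-\frac K8\Big)\le e^{-K/25}.$$
Taking $J$ to be the accepted set proves the lemma. ∎
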